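# One-Sided Smoothing for Equilibrium Existence and Computation in Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order learning in auctions needs a continuous surrogate for the bidders' discontinuous utilities. The available guarantees cover separately sold items and regular bid functions. For combinatorial auctions, it has not even been known in general whether there is an equilibrium to learn. We smooth the utility in a package auction by a one-sided difference of two winner determination values. Under the first-price rule, its gradient costs two allocations. An equilibrium of the surrogate with strength $\eta$ gives each type at least a fraction $1/(1+\eta)$ of its best-response utility in the actual auction, for every prior and tie-breaking rule. Additive bounds hold for the VCG and VCG-nearest rules.

Letting $\eta$ vanish, we prove that every first-price combinatorial auction with independent, absolutely continuous private values has an exact pure Bayes–Nash equilibrium without overbidding, provided that ties are never broken against the bidders' unanimous ranking. The proviso is needed. With independent uniform values, there may be no equilibrium without overbidding under any rule that sees only the bids. We also obtain a polynomial-time approximation scheme for a fixed number of items and arbitrarily many asymmetric bidders.

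## 1 Introduction

Combinatorial auctions allocate spectrum, procurement contracts, and other goods whose value depends on what else a buyer obtains. Bidders name prices for packages, and the seller accepts the best compatible set of bids. The first-price and core-selecting rules used in practice are not truthful, so predictions about revenue and efficiency rest on Bayes–Nash equilibria (BNE). Outside a few small domains, these must be approximated numerically.

Gradient-based learning is a leading approach (Bichler et al., 2021). Its main obstacle is that the allocation jumps as bids change, which biases the sampled derivatives of the utility. Kohring, Pieroth and Bichler (2023) removed this obstacle for single items by allocating with a softmax of temperature $\lambda$. They showed that an $\varepsilon$-equilibrium of this *smooth market* is an $(\varepsilon+O(\lambda))$-equilibrium of the auction. Their bound requires bounded densities and increasing bid functions that are Lipschitz with Lipschitz inverses. Its constant contains a product over all opponents.

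Package bidding raises three difficulties. A softmax over allocations has exponentially many terms. Equilibria are not known to exist in general (Bosshard et al., 2020). Finally, optimal bids need not be regular, even when the prior is.

**Example 1.1.** A bidder wants one of two items and has low values for both. Competing is not worthwhile, so she bids zero on each and takes whatever is left. A whole region of types then submits the same bid. When both items are left, the seller is indifferent between them, but she is not.

We propose a smoothing that needs no regularity. The bidder lowers her bid on each package in proportion to her profit on it. Her smooth utility is the resulting drop in the seller's objective, suitably rescaled. This quantity never exceeds her true utility. Conversely, she can recover almost all of the true utility of any bid by moving that bid slightly toward her values. These two inequalities hold for every profile of opposing bids, and they drive all our results.

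Our contributions are as follows. First, we obtain a smooth market for package auctions with any feasibility constraint, with an unbiased gradient estimator and a first-price error bound that is independent of the prior and the size of the market (Theorems 4.1 and 4.3). Second, we characterize its limit as the smoothing vanishes (Theorem 5.2). Third, we answer the existence question for first-price combinatorial auctions in both directions. Exact pure equilibria without overbidding exist if tie-breaking respects unanimous rankings (Theorem 5.3), and they can fail to exist under every rule based on bids alone (Theorem 5.5). Last, we derive an approximation scheme for a fixed number of items (Theorem 5.6). The study is theoretical, and we do not claim that gradient dynamics always converge.

## 2 Related Work

Equilibria of combinatorial auctions have been approximated by iterated best responses with subsequent verification (Bosshard et al., 2020) and by zeroth-order learning (Heidekrüger et al., 2021). Neither method guarantees that a small error is attainable. Bichler, Hierhager and Höhener (2026) prove convergence of exact gradient play in a class of symmetric auctions with scalar bids. Chen and Peng (2023) give an approximation scheme for a single item and asymmetric bidders.

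Existence is understood under complete information (Bernheim and Whinston, 1986), under monotonicity conditions (Athey, 2001; Reny, 2011), and for identical goods with decreasing marginal values (Reny, 1999; Jackson and Swinkels, 2005). Meneghel and Tourky (2020) treat a first-price auction of imperfect substitutes. The closest general result is due to Jackson, Simon, Swinkels and Zame (2002). It provides a mixed equilibrium for *some* tie-breaking rule, which uses reported types and is constructed together with the equilibrium. Our rule is fixed in advance, and our equilibrium is pure. For a single item, tie-breaking by additional messages goes back to Lebrun (1996) and Maskin and Riley (2000). Carmona and Podczeck (2018) give abstract conditions under which the choice of rule is immaterial.

The finite difference that we use comes from structured prediction and decision-focused learning (McAllester et al., 2010; Vlastelica et al., 2020). It is the auction analogue of the backward perturbation gradient loss of Gupta and Huang (2024). Theorem 4.1 and Lemma 4.2(a) adapt their observations. Their approximation bound assumes a smooth density for the optimizer's input, which equilibrium bids need not have. We replace that assumption by a variant of Nisan's discounting argument from optimal pricing (see Balcan et al., 2008).

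## 3 Preliminaries

### 3.1 Combinatorial Auctions as Bayesian Games

Each bidder $i\in\{1,\dots,n\}$ bids on a finite set $\mathcal S_i$ of packages and wins at most one of them. Thus her allocation $x_i\in\mathbb R^{\mathcal S_i}$ is a unit vector or zero. The nonempty set $\mathcal X$ of feasible allocations is arbitrary.

Her value vector $v_i$ and her bid $b_i$ lie in a compact convex set $\mathcal A_i\subset\mathbb R^{\mathcal S_i}$ of diameter at most $D$ in the maximum norm. Values are private and drawn from a prior $F$ with marginals $F_i$. Complements and substitutes are unrestricted.

The seller solves the winner determination problem
$$W(b)=\max_{x\in\mathcal X}\Big(r(x)+\sum_j\langle b_j,x_j\rangle\Big),$$
where the fixed offset $r$ can encode reserve prices. We write $\operatorname{Opt}(b)$ for the set of maximizers. Both are defined for all real vectors $b$.

Bidder $i$ pays her winning bid minus a discount $d_i(b)$, which we assume to be continuous. Her utility is
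$$u_i(v_i,b,x)=\langle v_i-b_i,x_i\rangle+d_i(b).$$
Let $u_i^+(v_i,b)$ and $u_i^-(v_i,b)$ be its maximum and minimum over $x\in\operatorname{Opt}(b)$. We call $u_i^+$ the *optimistic utility*.

The first-price rule has $d_i=0$. For the other standard rules, suppose that $\mathcal X$ is downward closed, and let $W_{-C}$ be the optimum when the bidders in $C$ receive nothing. VCG has $d_i=W-W_{-\{i\}}$. The VCG-nearest rule (Day and Cramton, 2012) projects this vector onto the face of
$$\Big\{d\ge0:\ \sum_{i\in C}d_i\le W-W_{-C}\ \text{ for all }C\Big\}$$
that maximizes $\sum_i d_i$. Both discounts are Lipschitz in $b$, because linear programming values and projections onto polyhedra are Lipschitz in the right-hand side (Yen, 1995).

### 3.2 Tie-Breaking and Equilibria

A *tie-breaking rule* selects an element of $\operatorname{Opt}(b)$, possibly at random. It is *bid-based* if it depends only on $b$.

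We also consider rules under which each bidder attaches a weak ranking of her packages and the empty package. Such a rule *respects unanimity* if, whenever some element of $\operatorname{Opt}(b)$ is best within $\operatorname{Opt}(b)$ in every submitted ranking, it selects such an element. For example, the seller may go through the bidders in a fixed order and keep only each bidder's favorites among the remaining optimal allocations. The *truthful* ranking orders packages by the profit $v_i-b_i$, with profit zero for the empty package.

A strategy is a probability measure $\mu_i$ on pairs $(v_i,b_i)$ with first marginal $F_i$. It is *pure* if $b_i$ is a function of $v_i$. It is *without overbidding* if $b_i\le v_i$ almost surely. A profile is an *ex ante $\varepsilon$-BNE* if no bidder can gain more than $\varepsilon$ in expectation. It is a *BNE* if $\varepsilon=0$, or equivalently, if almost every type best responds. Where rankings are used, a deviation may change both the bid and the ranking.

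**Assumption 3.1.** The prior $F$ is absolutely continuous with respect to the product of its marginals.

This covers independent priors, priors with a joint density, and priors with finite support. Under this assumption, Milgrom and Weber (1985, Theorem 1 and its proof) show the following.

- The strategy sets are compact and metrizable in the weak topology.
- The map $\mu\mapsto\mathbb E_\mu h$ is continuous for every continuous function $h(v,b)$.
- Every game with continuous utilities $h_i(v,b)$ has a BNE.

It follows that $\mu\mapsto\mathbb E_\mu h$ is upper semicontinuous for bounded upper semicontinuous $h$, since such an $h$ is a decreasing limit of continuous functions.

## 4 Smoothing Combinatorial Auctions

This section makes no assumption on the prior.

### 4.1 One-Sided Smoothing

For $\eta\in(0,1]$, define the *shaded* and the *lifted* bid by
$$c_i=b_i-\eta(v_i-b_i),\qquad b_i^\eta=\frac{b_i+\eta v_i}{1+\eta}.$$
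Shading a lifted bid returns the original bid. Lifted bids lie in $\mathcal A_i$ by convexity. Shaded bids need not, as they only serve as inputs to $W$. The smooth market $\mathrm{SM}(\eta)$ is the game with utilities
$$u_i^\eta(v_i,b)=\frac{W(b)-W(c_i,b_{-i})}{\eta}+d_i(b).\tag{1}$$

These utilities are continuous and involve no tie-breaking. Since $W$ is 1-Lipschitz in each bid in the maximum norm, the fraction in (1) is bounded in absolute value by $D$. It is 1-Lipschitz in $v_i$ and $(2+\eta)/\eta$-Lipschitz in $b_i$.

For one item sold at first price, a highest opposing bid $y\ge0$, and $b_i\le v_i$, formula (1) equals $\min\{(b_i-y)^+/\eta,\ v_i-b_i\}$. The jump is replaced by a ramp that lies entirely on the winning side.

**Theorem 4.1.** Fix the opponents' strategies and let $d_i$ be Lipschitz. Let $b_i=\beta_\theta(v_i)$ be a measurable policy that is locally Lipschitz in $\theta\in\mathbb R^p$, uniformly in $v_i$. Choose any $x\in\operatorname{Opt}(b)$ and $x'\in\operatorname{Opt}(c_i,b_{-i})$, and set
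$$g_i=\frac{x_i-(1+\eta)x_i'}{\eta}.$$
Then, for almost every $\theta$,
$$\nabla_\theta\,\mathbb E\,u_i^\eta=\mathbb E\Big[(\partial_\theta\beta_\theta(v_i))^{\top}g_i+\nabla_\theta\,d_i(\beta_\theta(v_i),b_{-i})\Big].$$

Appendix A contains the proof. The vector $g_i$ has at most two nonzero entries, however many packages there are. Any exact winner determination solver can supply it as a black box.

### 4.2 Approximation Quality

Let $\omega$ be a common nondecreasing modulus of continuity of the discounts in the bidder's own bid. Put $\kappa(\eta)=\eta D+\omega(\eta D)$, which is $O(\eta)$ for Lipschitz discounts.

**Lemma 4.2.** For all $v_i$ and $b$:

(a) $u_i^\eta(v_i,b)\le u_i^-(v_i,b)$.

(b) $u_i^\eta(v_i,b_i^\eta,b_{-i})\ge u_i^+(v_i,b)-\kappa(\eta)$. Under the first-price rule, the left side is at least $u_i^+(v_i,b)/(1+\eta)$.

*Proof.* Take any $x\in\operatorname{Opt}(b)$ and put $\pi=v_i-b_i$. Evaluating $x$ at the shaded bid gives $W(c_i,b_{-i})\ge W(b)-\eta\langle\pi,x_i\rangle$, which proves (a).

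Evaluating $x$ at the lifted bid gives $W(b_i^\eta,b_{-i})\ge W(b)+\frac{\eta}{1+\eta}\langle\pi,x_i\rangle$. As the shaded version of $b_i^\eta$ is $b_i$,
$$u_i^\eta(v_i,b_i^\eta,b_{-i})\ge\frac{\langle\pi,x_i\rangle}{1+\eta}+d_i(b_i^\eta,b_{-i}).$$
Now maximize over $x$, and use $|\langle\pi,x_i\rangle|\le D$ and $\|b_i^\eta-b_i\|_\infty\le\eta D$. ∎

The smooth and true utilities of the *same* bid can be far apart. The lemma compares them at different bids, which is why no regularity is needed.

**Theorem 4.3.** Fix any prior, opponents' strategies, tie-breaking rule, and type $v_i$. Let $u^*$ be the supremum of this type's interim utility in the auction. If a possibly random bid is within $\varepsilon$ of optimal for this type in $\mathrm{SM}(\eta)$, then its interim utility in the auction is at least $u^*-\kappa(\eta)-\varepsilon$. Under the first-price rule, it is at least
$$\frac{u^*}{1+\eta}-\varepsilon.$$
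The same bounds hold ex ante.

*Proof.* By Lemma 4.2(b), the optimal smooth utility is at least $u^*-\kappa(\eta)$, and at least $u^*/(1+\eta)$ under the first-price rule. By Lemma 4.2(a), the given bid earns at least its smooth utility in the auction. ∎

### 4.3 Choosing the Smoothing Strength

Under the first-price rule, $\eta$ can be set to the tolerated relative error without any knowledge of the prior. The price is a Lipschitz constant of order $1/\eta$.

No surrogate with this guarantee has a smaller order. Consider one item, bids in $[0,1]$, value $1$, and an opposing bid of $1/2$. Let $\eta<1/2$, and let $h$ be a continuous surrogate whose $\varepsilon$-maximizers lose at most $\varepsilon+\eta$ in the auction, for every $\varepsilon\ge0$. A maximizer $b^*$ of $h$ lies in $[1/2,1/2+\eta]$. Every $b<1/2$ loses $1/2$, so $h(b^*)-h(b)\ge1/2-\eta$. Hence the Lipschitz constant of $h$ is at least $1/(2\eta)-1$.

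The side of the difference also matters. With a forward difference in (1), every bidder expects to win all ties. In a single-item first-price auction, universal zero-bidding would then be an equilibrium for every $\eta$.

## 5 Equilibrium Results

### 5.1 Vanishing Smoothing

We call a profile $\mu$ a *unanimous equilibrium* if it has the following two properties.

- **(U1)** Each $\mu_i$ maximizes $\mathbb E\,u_i^+$ against $\mu_{-i}$.
- **(U2)** Almost surely, a single allocation in $\operatorname{Opt}(b)$ gives every bidder $i$ the utility $u_i^+$.

Ties may thus occur, but the bidders agree on how to resolve them.

**Proposition 5.1.**

(a) With truthful rankings, a unanimous equilibrium is a BNE under every rule that respects unanimity.

(b) In every BNE under any tie-breaking rule, the bidding strategies form a unanimous equilibrium, and $u_i=u_i^+$ almost surely.

**Theorem 5.2.** Let Assumption 3.1 hold. A profile is a unanimous equilibrium if and only if it is a weak limit of ex ante $\varepsilon_k$-BNE of $\mathrm{SM}(\eta_k)$ for some $\varepsilon_k\to0$ and $\eta_k\to0$. In particular, unanimous equilibria exist.

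Both proofs are in Appendix B. The limit argument follows Reny (1999), with Lemma 4.2 supplying payoff security. For every payment rule in our model, the smoothing therefore loses no equilibrium of the auction, and each of its limits is an exact equilibrium under one fixed tie-breaking rule.

### 5.2 Pure Equilibria of First-Price Auctions

From now on, we consider the first-price rule. We also assume that each $\mathcal A_i$ is closed under the coordinatewise minimum $\wedge$. This holds for a box and for the monotone bids in a box. The next theorem is our main result.

**Theorem 5.3.** Under Assumption 3.1, every first-price combinatorial auction has a strategy profile without overbidding that has the following properties.

1. With truthful rankings, it is an exact BNE under every tie-breaking rule that respects unanimity.
2. If the value vectors are independent across bidders and have Lebesgue densities, it is pure.
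3. If, in addition, each bidder bids on a single package, no rankings are needed. The profile is then a BNE under every bid-based rule that selects an inclusion-maximal winner set among the optimal ones.

*Proof Sketch.* Part 1 follows by taking limits of smooth equilibria. Part 2 needs a separate argument, because atomless types do not suffice for purification with a continuum of actions (Khan et al., 1999). Convexity shows that almost every type has a unique vector of winning probabilities. A lattice argument then determines her bids on all packages that she ever wins. Her remaining bids cannot be discarded, since they may deter deviations by others. We reproduce their distribution, without overbidding, by using her values for these packages as a source of randomness. Appendix C gives the full proof.

Approximate equilibria require no condition on tie-breaking.

**Corollary 5.4.** Under Assumption 3.1, for every $\eta\in(0,1]$ there is a profile without overbidding in which almost every type earns at least a fraction $1/(1+\eta)$ of its best-response utility, under every tie-breaking rule. With independent densities, for every $\varepsilon>0$ there is also a pure profile without overbidding that is an ex ante $\varepsilon$-BNE under every rule.

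### 5.3 Bid-Based Tie-Breaking

For identical goods and atomless private values, Jackson and Swinkels (2005) show that ordinary tie-breaking suffices. This fails for package auctions, even with uniform priors.

**Theorem 5.5.** There is a first-price combinatorial auction with four items, five bidders, and independent uniformly distributed values that has no BNE without overbidding under any bid-based tie-breaking rule. This includes mixed strategies and randomized rules tailored to the prior.

The proof in Appendix D shows that every candidate equilibrium contains the situation of Example 1.1. Four of the bidders bid on one package each, and the fifth bids on two. Thus part 3 of Theorem 5.3 fails as soon as a single bidder has a second package.

### 5.4 Large Auctions with Few Items

Since $\mathrm{SM}(\eta)$ is Lipschitz, it can be discretized with an error that is known in advance.

**Theorem 5.6.** Consider first-price auctions of $m$ items in which all allocations of disjoint packages are feasible, $r=0$, and $\mathcal A_i=[0,1]^{\mathcal S_i}$. Let the priors be independent and given by oracles for the probabilities of boxes. For $\varepsilon\le1/2$, one can compute a mixed profile without overbidding in which no type can gain more than $\varepsilon$, under any tie-breaking rule. The computation takes
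$$(n/\varepsilon)^{(m/\varepsilon)^{O(2^m)}}$$
arithmetic operations and oracle calls.

The proof is in Appendix E. The bound is impractical, but it is polynomial in the number of bidders for fixed $m$ and $\varepsilon$.

## 6 Conclusion and Future Work

Does solving a smooth market solve a combinatorial auction? With one-sided smoothing it does, without regularity conditions on priors or strategies. The same construction shows that first-price package auctions with independent, absolutely continuous values have pure equilibria, provided that the seller follows the bidders whenever they agree on a tie.

The convergence of learning in $\mathrm{SM}(\eta)$ remains open. Its utilities are not concave, and a first-price bid that never wins receives no gradient. Our results also do not cover interdependent values, or bidding languages that cannot express the bidders' values.

## A Proof of Theorem 4.1

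For each sample $(v_i,b_{-i})$, the quantities $b_i$, $W(b)$, $W(c_i,b_{-i})$ and $d_i(b)$ are locally Lipschitz in $\theta$, with constants independent of the sample. By the theorems of Rademacher and Fubini, for almost every $\theta$ all four are differentiable at $\theta$ for almost every sample. Fix such a $\theta$ and such a sample.

As a function of the parameter, $W(b)$ dominates the objective value of the fixed allocation $x$, with equality at $\theta$. The two gradients therefore agree, so $\nabla_\theta W(b)=(\partial_\theta\beta_\theta)^\top x_i$. Since $c_i=(1+\eta)b_i-\eta v_i$, the same argument gives
$$\nabla_\theta W(c_i,b_{-i})=(1+\eta)(\partial_\theta\beta_\theta)^\top x_i'.$$
The uniform Lipschitz bound and dominated convergence allow us to exchange gradient and expectation. ∎

## B Proofs of Proposition 5.1 and Theorem 5.2

Let $\mathrm{BR}_i(\mu)$ and $\mathrm{BR}_i^\eta(\mu)$ be the suprema of $\mathbb E\,u_i^+$ and $\mathbb E\,u_i^\eta$ over bidder $i$'s strategies against $\mu_{-i}$. Lemma 4.2 gives
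$$\mathrm{BR}_i-\kappa(\eta)\le\mathrm{BR}_i^\eta\le\mathrm{BR}_i.\tag{2}$$

*Proof of Proposition 5.1.* For (a), property (U2) and truthful rankings give each bidder $u_i^+$ almost surely. By (U1), she earns $\mathrm{BR}_i(\mu)$. No deviation earns more, since $u_i\le u_i^+$.

For (b), every deviation earns at least its smooth utility. In a BNE, therefore, $\mathbb E\,u_i\ge\mathrm{BR}_i^\eta(\mu)$ for all $\eta$. By (2),
$$\mathbb E\,u_i\ge\mathrm{BR}_i(\mu)\ge\mathbb E\,u_i^+\ge\mathbb E\,u_i.$$
Equality gives (U1) and $u_i=u_i^+$ almost surely. The selected allocation witnesses (U2). ∎

*Proof of Theorem 5.2.* The function $\mathrm{BR}_i^\eta$ is the maximum of a jointly continuous function over a compact set, so it is continuous. By (2), $\mathrm{BR}_i$ is a uniform limit of these functions and is continuous as well.

Suppose that ex ante $\varepsilon_k$-BNE $\mu^k$ of $\mathrm{SM}(\eta_k)$ converge to $\mu$. Define
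$$\Lambda(v,b)=\max_{x\in\operatorname{Opt}(b)}\sum_i u_i(v_i,b,x).$$
This function is bounded, and it is upper semicontinuous because $\operatorname{Opt}$ has a closed graph. Moreover, $\sum_i u_i^\eta\le\Lambda\le\sum_i u_i^+$ by Lemma 4.2(a). Hence
$$\sum_i\mathrm{BR}_i(\mu)=\lim_k\sum_i\mathrm{BR}_i^{\eta_k}(\mu^k)\le\limsup_k\mathbb E_{\mu^k}\Lambda\le\mathbb E_\mu\Lambda\le\sum_i\mathbb E_\mu u_i^+\le\sum_i\mathrm{BR}_i(\mu).$$
All inequalities are equalities. The last one gives (U1). The one before it gives $\Lambda=\sum_i u_i^+$ almost surely, which is (U2).

Conversely, let $\mu$ be a unanimous equilibrium, and obtain $\mu^\eta$ by lifting all bids. Then $\mu^\eta\to\mu$ as $\eta\to0$. Fix a realization $(v,b)$ with an allocation $x^*$ as in (U2), and put $\pi_j=v_j-b_j$.

For all sufficiently small $t_j\ge0$, the allocation $x^*$ is optimal at the bids $(b_j+t_j\pi_j)_j$. Indeed, allocations outside $\operatorname{Opt}(b)$ remain suboptimal, and $x^*$ maximizes each added term within $\operatorname{Opt}(b)$. For small $\eta$, it is thus optimal both at $b^\eta$ and at $(b_i,b_{-i}^\eta)$. Therefore
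$$u_i^\eta(v_i,b^\eta)=\frac{\langle\pi_i,x_i^*\rangle}{1+\eta}+d_i(b^\eta)\longrightarrow u_i^+(v_i,b).$$
Bounded convergence and (U1) give $\mathbb E_{\mu^\eta}u_i^\eta\to\mathrm{BR}_i(\mu)$. By (2) and continuity, $\mathrm{BR}_i^\eta(\mu^\eta)$ has the same limit. So the gains from deviating from $\mu^\eta$ in $\mathrm{SM}(\eta)$ tend to zero.

Finally, each $\mathrm{SM}(\eta)$ has a BNE. By compactness, a subsequence of these converges as $\eta\to0$. ∎

## C Proofs of Theorem 5.3 and Corollary 5.4

### C.1 Equilibria Without Overbidding

**Lemma C.1.** Under the first-price rule, $u_i^\eta(v_i,b_i\wedge v_i,b_{-i})\ge u_i^\eta(v_i,b)$.

*Proof.* Put $\pi=v_i-b_i$. The map $s\mapsto W(b_i-s\pi,b_{-i})$ is a maximum of finitely many affine functions. Thus, for any choice of $x^s\in\operatorname{Opt}(b_i-s\pi,b_{-i})$,
$$\eta\,u_i^\eta(v_i,b)=\int_0^\eta\langle\pi,x_i^s\rangle\,ds.$$
Capping the bid at $v_i$ replaces $\pi$ by $\pi^+$. This leaves the coordinates of $b_i-s\pi$ with $\pi_S\ge0$ unchanged and lowers the others. If $\langle\pi,x_i^s\rangle\ge0$, then $x^s$ stays optimal and yields the same profit. Otherwise, the old integrand is negative and the new one is not. ∎

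Take a BNE of the game with the continuous utilities $u_i^\eta(v_i,(b_j\wedge v_j)_j)$, and cap all its bids. By Lemma C.1, the result is a BNE of $\mathrm{SM}(\eta)$ without overbidding.

Let $\mu$ be a limit point of such profiles as $\eta\to0$. It is a unanimous equilibrium by Theorem 5.2. It does not overbid, because the set $\{b_i\le v_i\}$ is closed. Proposition 5.1(a) now gives part 1.

### C.2 A Coupling Lemma

**Lemma C.2.** Let $(y,z)\in\mathbb R^p\times\mathbb R^k$ be a random vector with a Lebesgue density. Let $a\in\mathbb R^k$ be random with $a\le z$ almost surely. Then there is a Borel map $\alpha$ such that $\alpha(y,z)\le z$ almost surely and $(y,\alpha(y,z))$ has the law of $(y,a)$.

*Proof.* We use two standard facts. If a real random variable is conditionally atomless given $w$, its conditional distribution function transforms it into a uniform variable $\xi$ independent of $w$. Given such a $\xi$, any joint law of $(w,a)$ is the law of $(w,h(w,\xi))$ for a Borel map $h$.

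We argue by induction on $k$, the case $k=0$ being trivial. Put $w=(y,z_2,\dots,z_k)$ and obtain $\xi$ from $z_1$. Let $\varphi(y,z)$ be the conditional $\xi$-quantile of $a_1$ given $w$. Then $(w,\varphi)$ has the law of $(w,a_1)$. Since $a_1\le z_1$, their conditional quantiles are ordered, so $\varphi\le z_1$ almost surely.

Replace $a_1$ by $\varphi$, and redraw $a_2,\dots,a_k$ from their conditional law given $(w,a_1)$. This preserves the law of $(w,a)$, and with it the inequalities $a_j\le z_j$ for $j\ge2$. We may thus assume $a_1=\varphi(y,z)$.

Up to a null set, partition the space of pairs $(y,z)$ into the cell $\{\varphi=z_1\}$ and Borel cells $C_q\subseteq\{\varphi\le q<z_1\}$, one for each rational $q$. Conditionally on any cell of positive probability, $(y,z)$ still has a density. It suffices to construct $\alpha$ for each of these conditional laws.

On $\{\varphi=z_1\}$, set $\alpha_1=z_1$ and apply the induction hypothesis with $(y,z_1)$ in the role of $y$. On $C_q$, apply the two facts to the conditional law and set $\alpha=h(w,\xi)$. Then $(w,\alpha)$ has the conditional law of $(w,a)$. Hence $\alpha_1\le q<z_1$, and $\alpha_j\le z_j$ for $j\ge2$. ∎

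### C.3 Purification

Assume independent densities, and let $\mu$ be a unanimous equilibrium without overbidding. We replace one strategy $\mu_i$ by a pure one while keeping these properties. Doing so for each bidder in turn proves part 2.

Let $x^*$ be a measurable choice of the allocation in (U2). For $w\in\mathbb R^{\mathcal S_i}$ and $a\in\mathcal A_i$, define
$$\psi(w,a)=\mathbb E\max_{x\in\operatorname{Opt}(a,b_{-i})}\langle w-a,x_i\rangle,\qquad\Psi(w)=\sup_{a\in\mathcal A_i}\psi(w,a).$$
The function $\Psi$ is finite and convex, hence differentiable $F_i$-almost everywhere.

**Step 1: Winning probabilities are determined by the type.** Call a pair $(w,a)$ *supporting* if $\Psi$ is differentiable at $w$, if $\Psi(w)=\langle w-a,\nabla\Psi(w)\rangle$, and if some random allocation $x\in\operatorname{Opt}(a,b_{-i})$ has $\mathbb E\,x_i=\nabla\Psi(w)$.

Put $X=\mathbb E[x_i^*\mid v_i,b_i]$. By (U1), (U2) and independence, almost surely $\Psi(v_i)=\langle v_i-b_i,X\rangle$, while $\Psi(w)\ge\langle w-b_i,X\rangle$ for all $w$. So $X$ is a subgradient of $\Psi$ at $v_i$. It follows that, almost surely, $X=\nabla\Psi(v_i)$ and $(v_i,b_i)$ is supporting.

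**Step 2: Bids that can win are determined by the type.** Let $(w,a)$ and $(w,a')$ be supporting, with allocations $x$ and $x'$. Then
$$\langle a'-a,x_i\rangle\le W(a',b_{-i})-W(a,b_{-i})\le\langle a'-a,x_i'\rangle.$$
The outer terms have the same expectation, so equality holds almost surely. Hence $x$ is also optimal at $a'$.

Bidder $i$ receives at most one package. The objective value of any allocation at $a\wedge a'$ is therefore the minimum of its values at $a$ and at $a'$. So $x$ is almost surely optimal at $a\wedge a'$ as well, and
$$\langle w-a,\nabla\Psi(w)\rangle=\Psi(w)\ge\psi(w,a\wedge a')\ge\langle w-a\wedge a',\nabla\Psi(w)\rangle.$$
Since $\nabla\Psi(w)\ge0$, this forces $a_S\le a_S'$ whenever $\partial_S\Psi(w)>0$. By symmetry, $a_S=a_S'$ for these packages.

**Step 3: Values for the other packages are irrelevant.** For $T\subseteq\mathcal S_i$, let $E_T$ be the set of differentiability points $w$ with $\{S:\partial_S\Psi(w)=0\}=T$. Write $w=(y,z)$, where $z$ collects the coordinates in $T$.

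Let $w,w'\in E_T$ have the same $y$. Then $\Psi(w')\ge\Psi(w)+\langle\nabla\Psi(w),w'-w\rangle=\Psi(w)$. By symmetry, $\Psi(w')=\Psi(w)$. Thus $\nabla\Psi(w)$ is also a subgradient at $w'$, and the two gradients agree.

Consequently, $(w,a)$ is supporting if and only if $(w',a)$ is. By Step 2, conditionally on $v_i\in E_T$, the bids outside $T$ are almost surely a function of $y$.

**Step 4: The pure strategy.** Condition on $v_i\in E_T$, for each $T$ where this has positive probability, and apply Lemma C.2 to the bids in $T$. Together with Step 3, this yields a pure strategy $\beta_i$ without overbidding such that $(T,y,\beta_i(v_i))$ has the law of $(T,y,b_i)$.

Using additional independent randomness, we can therefore construct a vector $v_i'\sim F_i$ that has the same $T$ and $y$ as $v_i$ and satisfies $b_i=\beta_i(v_i')$ almost surely. The triple $(v_i,v_i',b_i)$ is independent of the opponents.

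By Step 1, $x^*$ almost surely gives bidder $i$ no package in $T$. Hence
$$\mathbb E\big[\langle v_i'-b_i,x_i^*\rangle\mid v_i,v_i',b_i\big]=\Psi(v_i)=\Psi(v_i')\ge\psi(v_i',b_i).$$
The left side is at most $\psi(v_i',b_i)$ by definition, so equality holds. Thus $b_i$ is an optimistic best response for $v_i'$, and $x^*$ almost surely attains the optimistic utility of $v_i'$.

All bids and all other bidders' values are unchanged. So $(\beta_i,\mu_{-i})$ satisfies (U1) and (U2), which proves part 2.

### C.4 Single-Minded Bidders and Approximate Equilibria

For part 3, call a bidder *contested* if she wins in some optimal allocations but not in all. Her bid then equals a threshold that depends only on $b_{-i}$. Her value is atomless and independent of this threshold. So, almost surely, every contested bidder has $v_i\ne b_i$, and hence $v_i>b_i$.

The allocation $x^*$ in (U2) must therefore serve all contested bidders. Its winner set contains every other optimal winner set, so the rule selects it. As in Proposition 5.1(a), the profile is a BNE. This completes the proof of Theorem 5.3. ∎

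For the first claim of Corollary 5.4, apply Theorem 4.3 to the BNE of $\mathrm{SM}(\eta)$ from Section C.1. For the second, lift the pure unanimous equilibrium. The lifted profile is pure and does not overbid. By the proof of Theorem 5.2, the ex ante gains from deviating in $\mathrm{SM}(\eta)$ tend to zero with $\eta$. Theorem 4.3 transfers this to the auction. ∎

## D Proof of Theorem 5.5

The items are $A,A',B,B'$. All allocations of disjoint packages are feasible, and $r=0$. Values are independent, and the bidders are as follows.

- Bidder 0 bids on $\{A\}$ and $\{B\}$. Her values $(v_A,v_B)$ are uniform on $[0,1]^2$, and her bids are $(b_A,b_B)$.
- For each $S\in\{A,B\}$, a *local* bidder bids $y_S$ on $\{S'\}$. Her value is uniform on $[10,20]$.
- For each $S\in\{A,B\}$, a *global* bidder bids $z_S$ on $\{S,S'\}$. Her value is uniform on $[0,40]$.

Each bid lies in $[L,40]$ for a fixed $L\le0$. Negative bids never win, so $L<0$ lets bidders withhold bids. The proof covers both $L=0$ and $L<0$.

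Suppose that a BNE without overbidding exists. By Proposition 5.1(b), almost every type maximizes her expected optimistic utility, and $u_i=u_i^+$ almost surely. In Steps 1–3 we argue for $A$. The same arguments apply to $B$.

**Step 1: Local bidders rarely lose narrowly.** A local bidder who bids 5 can win whenever the global value is at most 5. Her equilibrium utility is thus at least $5/8$. So $y_S\ge0$, and her margin, value minus bid, is at least $5/8$.

Define the prices $P_S=(z_S-y_S)^+$. Then
$$W=\sum_S\max\{y_S,z_S\}+\max\{0,\ b_A-P_A,\ b_B-P_B\}.$$
The two prices and bidder 0's value–bid pair are mutually independent. Put
$$e=\big(b_A-(b_B-P_B)^+\big)^+\in[0,1].$$
The local bidder for $A'$ wins in some optimal allocation if and only if $y_A+e\ge z_A$, that is, $P_A\le e$. The global bidder does so if and only if $z_A\ge y_A+e$.

Let the local bidder raise her bid by $h\in(0,1/2]$. This costs at most $h$ and gains her original margin on the event $\{e<P_A\le e+h\}$. As the deviation is unprofitable,
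$$\Pr(e<P_A\le e+h)\le2h.\tag{3}$$

**Step 2: We have $0<\Pr(P_A=0)<1$.** If $P_A=0$ almost surely, the local bidder always wins, because ties are resolved in her favor. The global bidder then earns zero. But with a value above 21, she obtains a positive optimistic utility by bidding 21. This is a contradiction.

If $\Pr(y_A>0)>0$, then $\Pr(P_A=0)>0$, because $z_A$ is bounded by an independent value that is uniform on $[0,40]$. It remains to exclude that $y_A=0$ almost surely.

In that case, the global bidder can always win with a bid of 1, so $z_A\le1$. With value $t\ge2$, she earns at least $t-1$ and thus wins with probability at least $1/2$. The local bidder can also always win with a bid of 1, so she wins with probability at least $9/10$. Their winning probabilities sum to at least $19/40+9/10>1$, although both need $A'$. This is again a contradiction.

In particular, $p=\Pr(P_A=P_B=0)$ is positive.

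**Step 3: Small positive prices are rare.** Consider a type of bidder 0 with $2v_A<pv_B$, and suppose that she bids $b_A>b_B^+$. She can then receive $B$ only if $P_A>0$ and $P_B\le v_A$. Her optimistic utility is therefore at most
$$v_A+v_B\Pr(P_B\le v_A,\ P_A>0).$$
The bid $(0,v_A)$ yields at least $v_B\Pr(P_B\le v_A)-v_A$. This is larger by at least $pv_B-2v_A>0$.

So these types bid $b_A\le b_B^+$, and they have $e=0$ whenever $P_B=0$. Hence $\Pr(e=0)>0$. Since $e$ is independent of $P_A$, inequality (3) gives $\Pr(0<P_A\le h)\le2h/\Pr(e=0)$. Together with the same bound for $B$, we obtain a constant $C>0$ such that
$$\Pr(0<P_A\le h)+\Pr(0<P_B\le h)\le Ch\qquad\text{for }0<h\le1/2.\tag{4}$$

**Step 4: Low types pool at zero.** Put $\tau=\min\{1/2,\,p/(2C)\}$, and consider a type in $(0,\tau)^2$. The optimistic utility of the bid $(0,0)$ is her best value among the items of price zero, or zero if there is none.

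Suppose that her equilibrium bid has $h=\max\{b_A,b_B\}>0$. Then $h\le\tau$. This bid can beat $(0,0)$ only if some price lies in $(0,h]$, and then by at most $\tau$. When both prices are zero, it does worse by at least $h$. By (4), its expected advantage is at most $\tau Ch-ph<0$. Hence both bids are nonpositive.

A nonpositive bid with $b_B<0$ never beats $(0,0)$. It is strictly worse on the event $\{P_A>0,\,P_B=0\}$, which has positive probability by Step 2. The case $b_A<0$ is symmetric. So almost all types in $(0,\tau)^2$ bid $(0,0)$.

**Step 5: The tie cannot be resolved.** Condition on such a type and on $P_A=P_B=0$, an event of positive probability. Since $u_0=u_0^+$ almost surely, the rule must award bidder 0 the item that she values more. Given this event and all bids, each item is her favorite with probability $1/2$. Every bid-based rule therefore fails with conditional probability at least $1/2$, a contradiction. ∎

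## E Proof of Theorem 5.6

Put $\eta=1/\lceil12/\varepsilon\rceil$ and $\delta=\eta^2$.

**Discretization.** Round values down to multiples of $\delta$, and restrict bids to the same grid. By Nash's theorem and Lemma C.1, this finite version of $\mathrm{SM}(\eta)$ has an equilibrium without overbidding in which every grid type best responds.

Suppose that every bid used in some profile of the finite game is within $6\eta$ of optimal for its type. Let each actual type play like its rounded type. By the Lipschitz bounds after (1), it is within $6\eta+2\delta+3\delta/\eta\le11\eta$ of optimal in $\mathrm{SM}(\eta)$. By Theorem 4.3, it can gain at most $12\eta\le\varepsilon$ in the auction. It remains to find such a profile.

**Aggregation.** The *aggregate* of a group of bidders maps each set $T$ of items to the largest total bid that the group can place on disjoint packages within $T$. Its values are multiples of $\delta$ in $[0,m]$. Hence $K=(m/\delta+1)^{2^m}$ bounds the number of aggregates. It also bounds each bidder's numbers of grid types and grid bids.

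Aggregates of disjoint groups combine by
$$(a\oplus a')(T)=\max_{R\subseteq T}\big(a(R)+a'(T\setminus R)\big).$$
For independent groups, this induces an associative convolution $*$ of laws, which is nonexpansive in $\ell_1$ in each argument. The utility $u_i^\eta$ lies in $[-1,1]$ and depends on the opponents only through their aggregate. Write $\mathcal L(\sigma_i)$ for the law of bidder $i$'s own aggregate under the strategy $\sigma_i$.

**Search.** We use dynamic programming along a chain, in the manner of Kearns, Littman and Singh (2001). Put $\rho=\eta/n$ and $N=K/\rho$. Call a distribution *rounded* if its probabilities are multiples of $1/N$. Any distribution on at most $K$ points can be rounded with $\ell_1$ error at most $\rho$ and without enlarging its support.

We search for rounded strategies $\sigma_1,\dots,\sigma_n$ without overbidding, and for rounded laws $P_0,\dots,P_n$ and $Q_1,\dots,Q_{n+1}$ of aggregates. The laws $P_0$ and $Q_{n+1}$ are point masses at the zero aggregate. For each $i$, we require:

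1. $\|P_i-P_{i-1}*\mathcal L(\sigma_i)\|_1\le\rho$.
2. $\|Q_i-\mathcal L(\sigma_i)*Q_{i+1}\|_1\le\rho$.
3. Every bid used by $\sigma_i$ is within $4\eta$ of optimal for its type against $P_{i-1}*Q_{i+1}$.

By conditions 1 and 2, the law $P_{i-1}*Q_{i+1}$ is within $n\rho=\eta$ of the true law of the opponents' aggregate under $\sigma$. Every solution therefore uses only bids that are within $6\eta$ of optimal, as required.

A solution exists. Round an exact equilibrium of the finite game, and define the $P_i$ and $Q_i$ recursively by rounding. Then $P_{i-1}*Q_{i+1}$ is within $2\eta$ of the opponents' law in that equilibrium, which gives condition 3.

Finally, the conditions for bidder $i$ involve only $\sigma_i$ and the pairs $(P_{i-1},Q_i)$ and $(P_i,Q_{i+1})$. A solution is thus a path through $n+1$ layers, each with at most $(N+1)^{2K}$ vertices. An edge is tested by enumerating at most $(N+1)^{K^2}$ strategies. Since $K=(m/\varepsilon)^{O(2^m)}$ and $N=Kn/\eta$, the stated bound follows. ∎
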